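# Universal Pattern Recognition, Fictitious Play, and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

We study myopic players of a repeated finite game who recognize every computable pattern in the history of play. Their long-run beliefs and actions are always mixtures of closed runs of continuous-time fictitious play, and this characterization is sharp. With two players and a common prior, the possible long-run beliefs are exactly the points of the global attractor of the best-response dynamics. Shapley's cycle therefore survives the recognition of all patterns. In zero-sum games, by contrast, players with a common prior learn the mixed equilibrium without ever randomizing. *Journal of Economic Literature* Classification Numbers: C72, D83.

## 1. INTRODUCTION

Fictitious play (Brown, 1951) leads to Nash equilibrium in zero-sum games and cycles in some others (Shapley, 1964). A common reaction is that the cycles depend on players who overlook the obvious, since anyone who noticed a cycle would act to break it.

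Sonsino (1997) turned this reaction into a model. His players recognize cyclic patterns of bounded length, and in a large class of games they settle on a pattern of pure equilibria. His results on mixed equilibria are negative, and he leaves open what broader forms of pattern recognition would achieve. Aoyagi (1996) and Fudenberg and Levine (1998, Chap. 8; 1999) study other rules that detect cycles. Behind this work lies one question: does better pattern recognition end disequilibrium, or only make it harder to see?

We answer the question in the limiting case, where the players recognize all computable patterns. Two postulates describe them.

**Postulate A. Hypotheses are found by search.** A player predicts by Bayes' rule from a weighted collection of hypotheses about the path of play. The collection is generated by an algorithm that may run forever, adding hypotheses and raising their weights.

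**Postulate B. No computable pattern is missed.** On every path, the player's average logarithmic score is asymptotically at least as good as that of any collection generated in this way.

We call a prior with these properties an *Occam prior*. The basic example expects play eventually to repeat some cycle, and gives more weight to paths with shorter descriptions. The postulates refer neither to the game nor to the other players.

Our main result is that such players behave like fictitious players. Call a run of continuous-time fictitious play *closed* if the empirical distribution of the whole run equals the initial belief. Each player may put any weight on that initial belief, including none. We prove that, for every continuous statistic of beliefs and actions,

$$
\begin{gathered}\text{the supremum of its long-run average under Occam learning}\\ =\ \text{its largest average over a closed fictitious play.}\end{gathered}
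$$

The upper bound holds in every finite game, for any number of players, any Occam priors and any tie-breaking. The lower bound holds whenever payoffs are rational.

For two players with a common prior, this identifies exactly the games in which pattern recognition must lead to equilibrium. Zero-sum games are among them. Shapley's game and the Battle of the Sexes are not.

Two established routes lead to equilibrium in general games. The first assumes that priors contain a grain of truth (Kalai and Lehrer, 1993). This is hard to combine with rich priors (Nachbar, 1997), although it can be arranged through a reflective oracle (Leike *et al.*, 2016; Wyeth *et al.*, 2025). The second uses common forecasts computed from a fixed point (Jordan, 1991; Kakade and Foster, 2008; Foster and Hart, 2018). We assume neither.

Occam priors descend from Solomonoff (1964, 1978) and Cover (1974). The classical convergence theorems for such priors concern computable environments, and an opponent who holds one is not computable. Only partial results are available in such situations (Lattimore *et al.*, 2011; Wyeth and Hutter, 2025). We know of no earlier characterization of the resulting play in general games. Our proofs borrow two devices: the entropy accounting of Solomonoff (1978), and the use of a leftmost random sequence to mislead a universal predictor (Hutter and Muchnik, 2007).

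Section 2 gives two examples and Section 3 the model. Section 4 describes the predictions of Occam priors along an arbitrary path. Section 5 states the characterization, and Sections 6 and 7 apply it. Sections 8 and 9 discuss assumptions and results. Proofs are in the Appendix.

## 2. EXAMPLES

### 2.1. *Mixing without Randomizing*

Rows and Cols each choose $H$ or $T$. Rows receives $1$ at $(H,H)$, $1/2$ at $(T,T)$, and $0$ otherwise. Cols receives one minus her payoff. In the unique equilibrium each chooses $H$ with probability $1/3$.

Give the players any common Occam prior, and let them best respond, breaking ties in favor of $H$. Play is deterministic, and the prior need have no relation to the payoffs. Nevertheless, by Proposition 7, the predicted probability of $H$ tends to $1/3$ outside a set of dates of density zero. Moreover, every string with $j$ heads and $k$ tails occurs in each player's actions with limiting frequency $(1/3)^j(2/3)^k$.

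### 2.2. *A Cycle That Cannot Be Recognized*

In Shapley's game the actions are $0,1,2$ modulo 3. Rows earns 1 if her action equals that of Cols. Cols earns 1 if his action exceeds hers by one. All other payoffs are 0, and the unique equilibrium is uniform.

Let $\rho\approx1.466$ solve $\rho^3=\rho^2+1$. For each integer $k$, let run $k$ consist of the profile $(\lfloor k/2\rfloor,\lceil k/2\rceil)$, played for a time $\rho^k$. Put

$$W_k=\frac{\rho^{k-1}+\rho^k}{1-\rho^{-6}}.$$

At the start of run $k$, one player changes action. The total times for which that player has used the old action, the new action and the third action are $W_{k-1}$, $W_{k-5}$ and $W_{k-3}$. The equation for $\rho$ gives $W_{k-5}+\rho^k=W_{k-1}$. So the old action is the most frequent during run $k$, and the new one during run $k+1$.

The opponent's actions are the unique best responses to these frequencies. This is Shapley's cycle. On it, each player's most frequent action has frequency at least $1/(2+\rho^{-2})>2/5$.

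A pattern recognizer would exploit these long runs at once. Yet Proposition 5.2 gives, for any $\delta>0$, a common Occam prior with the following two properties. Best responses are unique at every date. On all but a fraction $\delta$ of the dates, each player assigns probability above $2/5$ to one action of the opponent. The beliefs of Shapley's cycle persist, in an order that no computable forecaster can use to improve on the players' logarithmic score.

## 3. THE MODEL: NOTATION AND DEFINITIONS

### 3.1. *The Stage Game*

The game $\Gamma$ has a finite player set $I$, finite action sets $S^i$, and payoffs $u^i:S\to[0,1]$. Here $S=\prod_iS^i$ has at least two elements. For $p\in\Delta(S)$, let $u^i(a,p)$ be the payoff of $a\in S^i$ against the marginal of $p$ on $S^{-i}$. The *loss* of player $i$ at profile $s$ is

$$\ell^i(p,s)=\max_{a\in S^i}u^i(a,p)-u^i(s^i,p).$$

The game is *generic* if the best response to every pure profile is unique. We write $\|\cdot\|$ for the $\ell^1$ norm.

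### 3.2. *Occam Priors*

A *history* is a finite string $h$ over $S$, of length $|h|$. A *path* is an infinite string $x=x_1x_2\cdots$, with initial segments $x_{1:t}$. The unit mass at $x$ is $\delta[x]$.

A *prior* is a finite measure $P$ on paths, and $P(h)$ is the mass of the paths beginning with $h$. The *prediction* after $h$ is the distribution $s\mapsto P(hs)/P(h)$. The total mass of $P$ is irrelevant.

A nonnegative function on histories is *enumerable* if it is the limit of a computable nondecreasing sequence of rational-valued functions.

*Assumption A. Enumerability.* There are measures $P_0\le P_1\le\cdots$ such that $P_k(h)$ is a computable rational-valued function of $(k,h)$, and $P_k(h)\to P(h)$ for every $h$.

*Assumption B. Universal pattern recognition.* We have $P(h)>0$ for all $h$. For every enumerable $w$ with $\sum_hw(h)<\infty$, there are $\epsilon_n\to0$ such that $P(h)\ge e^{-\epsilon_nn}w(h)$ whenever $|h|=n\geq1$.

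**DEFINITION.** *Occam prior.* An Occam prior is a prior satisfying A and B. It is *cyclic* if it is concentrated on the eventually periodic paths and gives positive mass to each of them.

If $\nu$ is any computable law on paths, B applies to $w(h)=\nu(h)/(|h|+1)^2$. Thus B covers cycles of all lengths, interrupted patterns, patterns involving only some players, and computable stochastic patterns. Under a cyclic prior, a cycle that persists is also eventually predicted with probability tending to one.

We use Levin's theorem on the universal discrete semimeasure (Li and Vitányi, 2008, Sec. 4.3). It provides a positive enumerable function $m$, with $\sum_hm(h)\le1/2$, that dominates every summable enumerable function up to a constant factor. Up to such a factor, $m(h)=2^{-K(h)}$, where $K$ is prefix Kolmogorov complexity. Hence

$$P^*=\sum_h\sum_{|c|\ge1}m(h)\,m(c)\,\delta[hccc\cdots]$$

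is a cyclic Occam prior.

### 3.3. *The Learning Process*

Given priors $(P^i)_{i\in I}$ and a path $x$, let $p_t^i$ be the prediction of $P^i$ after $x_{1:t-1}$. Write $p_t=(p_t^i)_{i\in I}$.

**DEFINITION.** *Occam learning model.* An Occam learning model consists of Occam priors $(P^i)$ and a path $x$ such that $\ell^i(p_t^i,x_t)\to0$ for every $i$.

This is a pathwise form of the asymptotic myopia of Fudenberg and Kreps (1993). It includes exact best responses with any deterministic or random tie-breaking.

A *statistic* is a continuous function $\varphi:\Delta(S)^I\times S\to\mathbb R$. Examples are a player's payoff, the distance of beliefs from equilibrium, and the total loss $\ell(p,s)=\sum_i\ell^i(p^i,s)$.

### 3.4. *Closed Fictitious Play*

**DEFINITION.** *Loop.* A loop $\lambda=(z,\alpha)$ consists of weights $\alpha\in[0,1]^I$ and a coordinatewise nondecreasing map $z:[0,1]\to\mathbb R_+^S$ with $\|z(r)\|=r$. With $\pi=z(1)$, its beliefs are

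$$q^i(r)=\frac{(1-\alpha^i)\pi+\alpha^iz(r)}{1-\alpha^i+\alpha^ir},\qquad 0<r\le1.$$

The average of a statistic over the loop is

$$\lambda(\varphi)=\sum_{s\in S}\int_0^1\varphi(q(r),s)\,dz_s(r).$$

Here $z_s(r)$ is the time spent at profile $s$ up to time $r$. The belief $q^i(r)$ combines these observations with the initial belief $\pi$, exactly as in fictitious play. If $\alpha^i=0$ the belief never moves, and if $\alpha^i=1$ the initial belief has no weight.

**DEFINITION.** *Closed fictitious play.* A loop is a closed fictitious play if $\lambda(\ell)=0$, so that the players best respond at almost every time. It is *strict* if $z$ consists of finitely many linear pieces and best responses are unique in the interior of each piece.

Every Nash equilibrium gives a closed fictitious play with constant beliefs. In Section 2.2, runs $0,\dots,5$, rescaled to total length one, give a strict closed fictitious play with both weights equal to $1-\rho^{-6}$.

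A loop *fits* the priors $(P^i)$ if $\alpha^i=\alpha^j$ whenever $P^i=P^j$.

## 4. PATTERN RECOGNITION LEADING TO FICTITIOUS-PLAY BELIEFS

The first result involves no payoffs and makes no assumption about the path.

**PROPOSITION 4.** *Let $(P^i)$ be Occam priors, and let $\mathcal C$ be a decidable set of histories. Suppose that the statistic $\varphi$ satisfies $\lambda(\varphi)\le0$ for every loop that fits the priors. Then, on every path,*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbf 1_{\mathcal C}(x_{1:t-1})\,\varphi(p_t,x_t)\le0.\tag{1}$$

By the separation theorem, every limit of the empirical distribution of $(p_t,x_t)$ is therefore a mixture of the distributions generated by loops.

The intuition rests on the presence of two clocks: the date $t$, and the stage $k$ of the search for hypotheses. At a fixed history, the prediction at stage $k$ is the weighted average of the continuations proposed by the hypotheses found so far. It is an empirical frequency on the second clock.

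Suppose that the hypotheses being added were statistically unlike the realized path. That discrepancy would itself be an enumerable pattern, and Assumption B would require the prior to have exploited it already. So if the realized path consists of best responses, the hypotheses being added must also best respond to the current average. This is fictitious play, running on the second clock.

## 5. THE CHARACTERIZATION

### 5.1. *Every Model Is a Mixture of Closed Fictitious Plays*

**PROPOSITION 5.1.** *In an Occam learning model, (1) holds for every decidable $\mathcal C$ as soon as $\lambda(\varphi)\le0$ for every closed fictitious play that fits the priors.*

For example, each action used in a closed fictitious play is a best response to a belief supported on the profiles used in it. Hence, in every Occam learning model, actions removed by iterated strict dominance have frequency zero.

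### 5.2. *The Converse*

**PROPOSITION 5.2.** *Let $\Gamma$ have rational payoffs. For every closed fictitious play $\lambda=(z,\alpha)$, statistic $\varphi$, and $\delta>0$, there is an Occam learning model with cyclic priors such that*

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\varphi(p_t,x_t)\ge\lambda(\varphi)-\delta.$$

*Players with equal weights $\alpha^i$ have the same prior. If $\Gamma$ is generic and $\lambda$ is strict, the model can be chosen so that every action played is the unique best response to the player's prediction.*

For rational payoffs, the two propositions give the main result:

$$\sup_{\text{Occam learning models}}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\varphi(p_t,x_t)=\max_{\text{closed fictitious plays }\lambda}\lambda(\varphi).\tag{2}$$

The identity also holds with common priors on the left and equal weights on the right.

To obtain the claim in Section 2.2, take $\varphi$ with values in $[0,1]$. Let it equal 1 on Shapley's cycle, and 0 wherever some player assigns at most $2/5$ to every action of the opponent.

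## 6. A CRITERION FOR CONVERGENCE TO EQUILIBRIUM

Consider two players with a common prior. Let $\bar p_t\in\Delta(S^1)\times\Delta(S^2)$ be the marginals of their prediction. Beliefs *approach* a set $F$ if

$$\frac1n\sum_{t\le n}\operatorname{dist}(\bar p_t,F)\to0.$$

The best-response dynamics (Gilboa and Matsui, 1991) is the differential inclusion

$$\dot\sigma^i\in \mathrm{BR}^i(\sigma^{-i})-\sigma^i,\qquad i=1,2,\tag{3}$$

where $\mathrm{BR}^i$ is the set of mixed best responses. Forward solutions exist from every point (Benaïm *et al.*, 2005). The *global attractor* $\mathcal A$ is the set of mixed profiles that lie on a solution in $\Delta(S^1)\times\Delta(S^2)$ defined for all real times. It contains all Nash equilibria.

**PROPOSITION 6.** *Let $\Gamma$ have two players.*

(a) *In every Occam learning model with a common prior, beliefs approach $\mathcal A$.*

(b) *Suppose that payoffs are rational and that the open set $O$ meets $\mathcal A$. Then, in some such model, $\bar p_t\in O$ on a set of dates of positive lower density.*

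*For rational payoffs, therefore, beliefs approach the Nash equilibria in every such model if and only if every point of $\mathcal A$ is a Nash equilibrium.*

The Battle of the Sexes fails this test. A solution of (3) can rest at the mixed equilibrium for all negative times and then move straight toward a pure one. So Sonsino's conclusion for this game does not follow from universal pattern recognition and asymptotic myopia alone.

## 7. CONVERGENCE TO A MIXED EQUILIBRIUM

**PROPOSITION 7.** *In a two-player constant-sum game, beliefs approach the set of Nash equilibria in every Occam learning model with a common prior. Suppose that the equilibrium $\sigma$ is unique. Then, for every player $i$, action $a$, and decidable set $\mathcal C$ of histories,*

$$\frac1n\sum_{t=1}^n\mathbf 1_{\mathcal C}(x_{1:t-1})\big(\mathbf 1\{x_t^i=a\}-\sigma^i(a)\big)\to0.$$

*In particular, each string $a_1\cdots a_k$ occurs in player $i$'s actions with limiting frequency $\prod_j\sigma^i(a_j)$.*

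Thus no computable rule can select a positive fraction of the dates on which a player's action frequencies depart from equilibrium. We do not claim that the two players' actions at the same date are independent, an issue raised by Jordan (1993).

There is no conflict with Proposition 6 of Sonsino (1997). That result shows that if behavior converges to a mixed equilibrium, arbitrarily long repetitions of a pattern go unrecognized. An Occam prior has no fixed number of repetitions after which it must accept a pattern. The evidence it requires may depend on the preceding history.

## 8. GENERALIZATIONS AND DISCUSSION OF ASSUMPTIONS

### 8.1. *Different Priors*

Proposition 7 needs the common prior. Take ordinary Matching Pennies, with Rows trying to match. Give Rows weight $\alpha=0$ and Cols weight $\alpha=1$. Let Rows play $H$ until time $1/4$ and $T$ afterwards. Let Cols play $T$ until time $1/2$ and $H$ afterwards.

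Cols best responds to the empirical frequencies, and Rows is indifferent throughout, so this is a closed fictitious play. By Proposition 5.2, there is a model in which Rows chooses $H$ with upper frequency at most $1/4+\delta$.

### 8.2. *Smooth Responses*

Since Proposition 4 holds on every path, it also gives guarantees against arbitrary opponents. For $\kappa>0$, let $\sigma_\kappa(p)$ be player $i$'s logit response, with probabilities proportional to $\exp(u^i(a,p)/\kappa)$.

**PROPOSITION 8.** *Suppose that player $i$ has an Occam prior. Then, on every path, for every action $a$ and decidable $\mathcal C$,*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbf 1_{\mathcal C}(x_{1:t-1})\big[u^i(a,x_t^{-i})-u^i(\sigma_\kappa(p_t^i),x_t^{-i})\big]\le\kappa\log|S^i|.$$

Fudenberg and Levine (1999) obtain this kind of conditional consistency by running smooth fictitious play separately on each class of histories. An Occam prior has it automatically, for all payoff functions and all decidable classes at once.

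### 8.3. *The Assumptions on Priors*

Occam priors are an idealization. Their predictions are computable in the limit, but are not computable. Otherwise one could compute a path that always takes a profile of predicted probability below $2/3$, contradicting B.

We require priors to be measures, as is usual in game theory, and the proof of Proposition 4 uses additivity. We make no claim about Solomonoff's nonadditive semimeasure.

The priors in Proposition 5.2 are built for the purpose and use the subexponential slack allowed in B. The upper bounds apply to $P^*$, but we do not determine which closed fictitious plays that particular prior realizes.

## 9. DISCUSSION

Fictitious play is usually regarded as a model of naive players, whose failures should disappear as the players become better at finding patterns. Identity (2) gives it a second interpretation: it describes exactly what is guaranteed when the players find every computable pattern.

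For mixed equilibria in zero-sum games, that guarantee is strong. A common Occam prior and myopic optimization produce both the equilibrium beliefs and the irregular play that sustains them. In general games, the cycles of fictitious play remain possible. Pattern recognition removes their visible order in calendar time, but need not remove the disequilibrium beliefs.

## APPENDIX: PROOFS OMITTED IN THE TEXT

### Proof of Proposition 4

Rescale the priors to have mass at most one, and use the same approximations $P_k^i$ for equal priors. By uniform approximation from below, we may assume that each $\varphi(\cdot,s)$ is a polynomial with rational coefficients.

Lemma 4.1 is an entropy estimate that makes no use of computability. Lemma 4.2 deduces that histories which violate (1) at some stage of the search have exponentially small total weight. Assumption B then finishes the proof.

We consider measures on $S^n\times[0,T]$ with a density in the second coordinate, which we call the *stage*. Let $[h]$ be the set of words in $S^n$ beginning with $h$. The prediction of such a measure $R$, after $h$ and at stage $\tau$, is

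$$s\mapsto \frac{R([hs]\times[0,\tau])}{R([h]\times[0,\tau])}.$$

**LEMMA 4.1.** *For every $\delta>0$ there are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $T>0$. Let the measures $R^i$ have mass at most 2, with $R^i=R^j$ whenever $P^i=P^j$. Let $(X,\tau)$ have a law $Q$ satisfying $Q\le e^{\gamma n}R^i$ for all $i$. If $\hat p_t^i$ is the prediction of $R^i$ after $X_{1:t-1}$ at stage $\tau$, then*

$$\mathbb E\sum_{t=1}^n\mathbf 1_{\mathcal C}(X_{1:t-1})\,\varphi(\hat p_t,X_t)\le\delta n.$$

*Proof.* Fix integers $N$ and $L$, to be chosen below. Put $n'=L\lfloor n/L\rfloor$.

*Step 1: Cells.* We define successively finer partitions of $S^n\times[0,T]$, ignoring cells of $Q$-measure zero. The cell containing $(X,\tau)$ in partition $t$ has the form

$$C_t=[X_{1:t}]\times E_t,$$

where $E_t$ is an interval and $E_0=[0,T]$. Define

$$U_t=Q(\text{stage}\le\tau\mid C_t),\qquad Y_t=\max\{1,\lceil NU_t\rceil\}.$$

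Given $C_t$, the rank $U_t$ is uniform on $[0,1]$.

If $t$ is not a multiple of $L$, set $E_t=E_{t-1}$. If $t$ is a positive multiple of $L$, let $E_t$ consist of the stages in $E_{t-1}$ which, with the same $X_{1:t}$, give the same labels $Y_{t-L},\dots,Y_{t-1}$ as $\tau$.

Each of these $L$ labels is nondecreasing in the stage and takes at most $N$ values. So, given $X_{1:t}$, this operation cuts $E_{t-1}$ into at most $NL$ intervals. It is essential that this number is not exponential in $L$.

*Step 2: The loop of a cell.* Fix $t<n'$ and a cell $C_t=[h]\times E$. Put

$$\bar\tau=\sup E,\qquad \bar C_t=[h]\times[0,\bar\tau].$$

For a stage $v$ in the closure of $E$, define vectors $Z(v)$ and $Z^i(v)$ by

$$Z_s(v)=Q(X_{t+1}=s,\ \text{stage}\le v\mid C_t),$$

$$Z_s^i(v)=R^i(X_{t+1}=s,\ \text{stage}\le v\mid C_t).$$

Let $\pi_t=Z(\bar\tau)$. Let $e_t^i$ be the law of $X_{t+1}$ under $R^i(\cdot\mid\bar C_t)$, and let $\alpha^i=R^i(C_t)/R^i(\bar C_t)$.

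Reparametrizing $Z$ by its norm gives a map $z$, and $\lambda=(z,\alpha)$ is a loop that fits the priors. Let $q$ denote its beliefs. Given $C_t$, the pair $(U_t,X_{t+1})$ has law $dz_s(r)$. Therefore

$$\mathbb E\big[\varphi(q(U_t),X_{t+1})\mid C_t\big]=\lambda(\varphi)\le0.\tag{4}$$

The prediction $\hat p_{t+1}^i$ and the belief $q^i(U_t)$ are, respectively, the normalizations of

$$e_t^i-\alpha^i\big(Z^i(\bar\tau)-Z^i(\tau)\big)\qquad\text{and}\qquad\pi_t-\alpha^i\big(Z(\bar\tau)-Z(\tau)\big).$$

The second vector has norm $1-\alpha^i(1-U_t)\ge U_t$.

Let $d_t^i$ be the $\ell^1$ distance between the laws of $(Y_t,X_{t+1})$ under $Q(\cdot\mid C_t)$ and $R^i(\cdot\mid C_t)$. For any $v$, the labels below that of $v$ contribute at most $d_t^i$ to $\|Z^i(v)-Z(v)\|$. The label of $v$ itself has mass $1/N$ under the first law, and at most $1/N+d_t^i$ under the second. Hence

$$\|Z^i(v)-Z(v)\|\le2d_t^i+2/N.$$

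Since $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y'\|$, we obtain

$$\|\hat p_{t+1}^i-q^i(U_t)\|\le\frac{2\Delta_t^i}{U_t},\qquad\text{where }\ \Delta_t^i=\|e_t^i-\pi_t\|+4d_t^i+\frac4N.\tag{5}$$

*Step 3: Two entropy bounds.* Fix $i$ and put

$$A_t=\mathbb E\log\frac{Q(C_t)}{R^i(C_t)},\qquad B_t=\mathbb E\log\frac{Q(C_t)}{R^i(\bar C_t)}.$$

Then $A_0=B_0\ge-\log2$ and $B_t\le A_t\le\gamma n$.

Suppose that $kL\le t<(k+1)L$. The partitions generated by

$$C_{kL},\qquad C_t,\qquad(C_t,Y_t,X_{t+1}),\qquad C_{(k+1)L}$$

are successively finer. Each refinement increases the expected logarithm of $Q(\text{cell})/R^i(\text{cell})$ by a conditional relative entropy, which is nonnegative. Pinsker's inequality, applied to the middle refinement, gives

$$\tfrac12\mathbb E(d_t^i)^2\le A_{(k+1)L}-A_{kL}.$$

Summing over $t$,

$$\frac12\sum_{t<n'}\mathbb E(d_t^i)^2\le L(\gamma n+\log2).\tag{6}$$

Now consider the passage from $B_t$ to $B_{t+1}$. Revealing $X_{t+1}$, with the interval unchanged, adds the expected relative entropy of $\pi_t$ with respect to $e_t^i$.

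If the interval is then cut, $R^i(\bar C)$ cannot increase. The cut lowers $\mathbb E\log Q(C)$ by its conditional entropy, which is at most $\log(NL)$ by Step 1. There are at most $n/L$ cuts. Pinsker's inequality gives

$$\frac12\sum_{t<n'}\mathbb E\|e_t^i-\pi_t\|^2\le\gamma n+\log2+\frac nL\log(NL).\tag{7}$$

*Step 4: Choice of constants.* Choose $N$ large, then $L$ large, then $\gamma$ small, and finally $n_0$ large. By (6), (7) and the Cauchy–Schwarz inequality, this makes $n^{-1}\sum_{t<n'}\mathbb E\Delta_t^i$ as small as we wish, for every $i$.

Since $U_t$ is uniform, (5) gives, for any $\zeta>0$,

$$\mathbb E\|\hat p_{t+1}^i-q^i(U_t)\|\le2\zeta+\frac{2}{\zeta}\,\mathbb E\Delta_t^i.$$

So the average of the left side can also be made arbitrarily small. The statistic $\varphi$ is bounded and Lipschitz, and $\mathbf 1_{\mathcal C}(X_{1:t})$ is determined by $C_t$. The last $n-n'$ dates contribute at most $L\max|\varphi|$. The lemma now follows from (4). ∎

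Fix a rational $\delta>0$. Call a history $h$ of length $n$ *bad at stage $k$* if all $P_k^i(h)$ are positive and the sum in (1) exceeds $2\delta n$ when computed along $h$ from the predictions of $(P_k^i)$. Define

$$w(h)=\sup\Big\{\min_iP_k^i(h):h\text{ is bad at stage }k\Big\},$$

with $\sup\emptyset=0$. Badness at a given stage is decidable, so $w$ is enumerable.

**LEMMA 4.2.** *There are $\gamma,\eta>0$ such that $\sum_{|h|=n}w(h)\le e^{-\gamma n}/\eta$ for all large $n$.*

*Proof.* Take $\gamma$ and $n\ge n_0$ from Lemma 4.1. Choose $\eta\in(0,1)$ so that moving each prediction by at most $2\eta$ changes $\varphi$ by at most $\delta$.

For each $h\in S^n$ that is ever bad, choose a stage $k(h)$ at which it is bad, and put $w'(h)=\min_iP_{k(h)}^i(h)$. Put $w'(h)=0$ for the other words. It suffices to bound $W=\sum_hw'(h)$ for every such choice, and we may assume that $W>0$.

Set $P_{-1}^i=0$. For $0\le k\le\max_hk(h)$, let $R^i$ have, at the word $h$, the density

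$$P_k^i(h)-P_{k-1}^i(h)\quad\text{on }(2k,2k+1],$$

$$\eta\,w'(h)\,\mathbf 1\{k(h)=k\}\quad\text{on }(2k+1,2k+2].$$

Its mass is at most 2. Let $Q$ be the second part, which is the same for all $i$, normalized to a probability. Then $Q\le R^i/(\eta W)$.

If $k(h)\le k$, then $w'(h)\le P_k^i(h)$. By additivity, for every history $y$ of length at most $n$ and every $\tau\in(2k+1,2k+2]$,

$$P_k^i(y)\le R^i([y]\times[0,\tau])\le(1+\eta)P_k^i(y).$$

So, under $Q$, the predictions of $R^i$ are within $2\eta$ of those of $P_{k(X)}^i$. Since $X$ is bad at stage $k(X)$, the sum in Lemma 4.1 exceeds $\delta n$ almost surely. The hypothesis $Q\le e^{\gamma n}R^i$ must therefore fail for some $i$. Hence $1/(\eta W)>e^{\gamma n}$. ∎

Take $\gamma$ rational. By Lemma 4.2, the function $e^{\gamma|h|/2}w(h)$ is enumerable and summable.

Suppose that the sum in (1) exceeds $2\delta n$, and let $h=x_{1:n}$. Then $h$ is bad at all large stages, so $w(h)=\min_iP^i(h)>0$. Assumption B gives

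$$\min_iP^i(h)\ge e^{\gamma n/2-o(n)}\min_iP^i(h),$$

which is impossible for large $n$. As $\delta$ was arbitrary, Proposition 4 follows. ∎

### Proof of Proposition 5.1

The maps $z$ are 1-Lipschitz. So the loops that fit the priors form a compact set under uniform convergence of $z$ and convergence of $\alpha$.

On this set, $\lambda(\varphi)$ is continuous for every statistic. Indeed, along a convergent sequence, the beliefs converge uniformly on $[\zeta,1]$ for each $\zeta>0$, and the measures $dz_s$ converge weakly. The interval $[0,\zeta]$ contributes at most $\zeta\max|\varphi|$.

Fix $\delta>0$. By hypothesis, $\lambda(\ell)>0$ on the compact set where $\lambda(\varphi)\ge\delta$. Hence there is a constant $c\geq0$ such that $\lambda(\varphi-\delta-c\ell)\le0$ for every loop that fits the priors.

Apply Proposition 4 to $\varphi-\delta-c\ell$. Since $\ell(p_t,x_t)\to0$, the left side of (1) is at most $\delta$. ∎

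### Proof of Proposition 5.2

We use *the strict case* for the hypothesis of the last sentence of the proposition.

If $\pi=z(1)$ is concentrated on one profile $s$, then $s$ is a pure equilibrium. The path $sss\cdots$ and the common prior $\delta[sss\cdots]+\epsilon P^*$, with small rational $\epsilon>0$, have all the required properties. Assume from now on that $\pi$ is not a point mass.

By approximation, we may take $\varphi$ to be a rational polynomial. It suffices to attain any given rational level $\beta<\lambda(\varphi)$. We first realize the loop over a finite horizon. We then nest these finite constructions and add the mass required by Assumption B.

**DEFINITION.** *Block.* An $\epsilon$-block of length $L$ consists of distinct words $w_1,\dots,w_J\in S^L$, with $J\ge2$, and rational measures

$$\mu_1^i\le\cdots\le\mu_J^i$$

on $S^L$, of mass at most one. Players with equal $\alpha^i$ have the same measures. For every $i$ and $j$, with predictions along $w_j$ computed from $(\mu_j^i)_{i\in I}$, we require:

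1. $J\mu_j^i(w_j)>2^{-\epsilon L}$.
2. The average of $\varphi$ along $w_j$ exceeds $\beta$.
3. Player $i$'s loss is below $\epsilon$ at every date of $w_j$. In the strict case, his action beats every other action by more than $L^{-2}$.

**LEMMA 5.2.1.** *For every $\epsilon>0$, there are $\epsilon$-blocks of all sufficiently large lengths.*

*Proof.* Let $\nu$ be the law of independent draws from $\pi$. For histories $h$ with $\nu(h)>0$, define nondecreasing maps of $[0,1]$ by

$$f_\emptyset(r)=r,\qquad f_{hs}(r)=z_s(f_h(r))/\pi_s.$$

Put $F_r(h)=\nu(h)f_h(r)$, and $F_r(h)=0$ when $\nu(h)=0$. Since $\sum_sz_s(r)=r$, we have $\sum_sF_r(hs)=F_r(h)$. Thus

$$\mu^i[r]=(1-\alpha^i)\nu+\alpha^iF_r$$

is a measure on $S^L$ of mass at most one, and it is nondecreasing in $r$. Its prediction after $h$ is $q^i(f_h(r))$ whenever $f_h(r)>0$.

Draw $U_1$ uniformly from $[0,1]$. Successively draw $X_t$ from the distribution $\dot z(U_t)$, and set $U_{t+1}=z_{X_t}(U_t)/\pi_{X_t}$. If $U_t$ is uniform, then given $X_t=s$ it has the continuous distribution function $z_s/\pi_s$, so $U_{t+1}$ is again uniform.

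By induction, $U_{t+1}=f_{X_{1:t}}(U_1)$ is uniform and independent of $X_{1:t}$, and $X_{1:L}$ has law $\nu$. The predictions of $(\mu^i[U_1])$ along $X_{1:L}$ are $q(U_t)$. Almost surely, every $X_t$ consists of best responses to them.

The average of $\varphi(q(U_t),X_t)$ over $t\le L$ is bounded and has mean $\lambda(\varphi)>\beta$. It therefore exceeds $\beta$ with probability at least some $c>0$ that does not depend on $L$.

Let $H$ be the entropy of $\pi$ in bits. Each of the following events has probability tending to one:

- $U_{L+1}\ge1/L$.
- $|\log_2\nu(X_{1:L})+LH|\le\epsilon L/4$.
- In the strict case, all payoff margins exceed $L^{-2}$.

For the last event, note that on each linear piece of $z$, a margin evaluated at the unnormalized belief is affine, and positive in the interior. Normalization can only increase it. So the times with a margin at most $L^{-2}$ have measure $O(L^{-2})$, and a union bound over the $L$ dates applies.

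For large $L$, all these requirements hold together with probability at least $c/2$. List the words $w_1,\dots,w_J$ that occur on this event. For each word, choose a value $r_j$ of $U_1$ with which it meets the requirements. Order the list so that $r_1\le\cdots\le r_J$, and put $\mu_j^i=\mu^i[r_j]$. Then

$$J\ge\frac c2\,2^{LH-\epsilon L/4},\qquad\mu_j^i(w_j)\ge\frac1L\,2^{-LH-\epsilon L/4}.$$

This gives condition 1 for large $L$. Also $J\ge2$, because $\max_w\nu(w)\to0$.

Finally, round all masses down to a sufficiently fine common rational grid. This preserves monotonicity, equality between players, and the strict inequalities in conditions 1–3. ∎

*Step 1: A sequence of blocks.* Choose profiles $a\ne b$ such that every $a^i$ is a best response to $b$. These exist because some player has at least two actions. In the strict case, the best responses to $b$ are unique, and we use only blocks so long that their margins exceed $L^{-2}$.

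For rational $\epsilon$, being an $\epsilon$-block is decidable. By exhaustive search, compute blocks of increasing lengths for $\epsilon=1,1/2,1/3,\dots$. Repeat each as many times as the square of the length of the next.

Number the resulting sequence $k=1,2,\dots$, with data $L_k$, $J_k$, $w_{k,j}$ and $\mu_{k,j}^i$. Set $\mu_{k,0}^i=0$ and

$$n_k=\sum_{l\le k}(L_l+1),\qquad\theta_k=J_k\min_{i,j}\mu_{k,j}^i(w_{k,j})\le1,\qquad\eta_k=\frac1{8L_k^2},$$

$$c_k=\prod_{l\le k}\frac{\eta_l\theta_l}{J_l},\qquad g_k=|S|^{-L_k}\prod_{l\le k}\eta_l\theta_l.$$

Here $n_0=0$ and $c_0=1$. The sequences $c_k$ and $g_k$ are decreasing. We have $J_k\le|S|^{L_k}$, $L_k=o(n_{k-1})$, and $\log(1/(\eta_k\theta_k))=o(L_k)$. Consequently,

$$\frac{g_k}{J_1\cdots J_{k-1}}\le c_k,\qquad\log(1/g_k)=o(n_{k-1}).\tag{8}$$

*Step 2: The path.* An *index* is a string $\mathbf l=(l_1,\dots,l_k)$ with $1\le l_j\le J_j$. Associate with it the history

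$$h(\mathbf l)=w_{1,l_1}\,a\,w_{2,l_2}\,a\cdots w_{k,l_k}\,a.$$

Let $y_1,y_2,\dots$ be an effective list of the eventually periodic paths. Define

$$M=\sum_hm(h)\,\delta[hbbb\cdots]+\sum_{d\ge1}2^{-d-1}\delta[y_d].$$

This measure satisfies Assumption A and has mass at most one. Say that an index of length $k$ *survives* if

$$M(h(\mathbf l))\le\frac1{J_1\cdots J_k}.$$

The empty index survives. By the pigeonhole principle, every surviving index has a surviving one-step extension. Recursively, let $j_k$ be the least number for which $\mathbf j_k=(j_1,\dots,j_k)$ survives. Let $x$ be the path extending all the histories $h(\mathbf j_k)$.

Let $\mathcal J$ consist of the nonempty indices that are lexicographically at most the $\mathbf j_k$ of the same length. An index belongs to $\mathcal J$ exactly when every smaller index of its length has a prefix, possibly itself, that fails to survive. A failure to survive is detected at a finite stage of the enumeration of $M$. So $\mathcal J$ is computably enumerable.

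*Step 3: The priors.* For $\mathbf l=(l_1,\dots,l_k)$, put

$$D_{\mathbf l}^i=c_{k-1}\sum_{w\in S^{L_k}}\big(\mu_{k,l_k}^i-\mu_{k,l_k-1}^i\big)(w)\ \delta[h(l_1,\dots,l_{k-1})\,w\,bbb\cdots].$$

Fix an index of length $k\ge0$. The terms of its one-step extensions have total mass at most $c_k$. Those of its two-step extensions have mass at most $J_{k+1}c_{k+1}\le c_k/2$, and so on. Thus the terms of all its proper extensions have mass at most $2c_k$.

Define

$$V=\sum_{k\ge1}\ \sum_{n_{k-1}\le|h|<n_k}g_k\,m(h)\,\delta[hbbb\cdots]+\sum_{d\ge1}2^{-d}c_{d+2}\,\delta[y_d],$$

$$P^i=V+\sum_{\mathbf l\in\mathcal J}D_{\mathbf l}^i.$$

Each $P^i$ is finite and satisfies A. It satisfies B by (8), since $P^i(h)\ge g_km(h)$ for $n_{k-1}\le|h|<n_k$. It is cyclic, and players with equal weights have equal priors.

*Step 4: Predictions along the path.* Every initial segment of $x$ has the form $y=h(\mathbf j_{k-1})w'$, where $w'$ is a prefix of $w_{k,j_k}$, possibly empty or the whole word. Let $N\ge1$ be the number of $l\le j_k$ for which $w_{k,l}$ begins with $w'$.

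Call the terms indexed by $(\mathbf j_{k-1},l)$, $l\le j_k$, the *main part* of $P^i$. They telescope to $c_{k-1}\mu_{k,j_k}^i$, placed after $h(\mathbf j_{k-1})$ and followed by $bbb\cdots$.

If $w'$ is a proper prefix, the prediction of the main part after $y$ is that of $\mu_{k,j_k}^i$. If $w'$ is the whole word, it predicts $b$ with certainty. Its mass on $y$ is at least

$$Nc_{k-1}\theta_k/J_k=Nc_k/\eta_k.$$

We now bound the remaining mass on $y$.

- A term $D_{\mathbf l}^i$ with an index shorter than $k$ contributes nothing, because its paths have $b$ at a date where $y$ has $a$.
- Any other contributing term $D_{\mathbf l}^i$ outside the main part has an index that properly extends one of the $N$ indices counted above. Together, these terms contribute at most $2Nc_k$.
- A path $hbbb\cdots$ can begin with $h(\mathbf j_{k-1})$ only if $|h|\ge n_{k-1}$. By survival and (8), the first sum in $V$ contributes at most $g_kM(h(\mathbf j_{k-1}))\le c_k$.
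- If $y_d$ begins with $h(\mathbf j_{k-1})$, survival gives $2^{-d-1}\le2^{-(k-1)}$, so $d+2\ge k$. The second sum in $V$ therefore contributes at most $c_k$.

The remainder is thus at most $4\eta_k$ times the main part. So the prediction of $P^i$ is a mixture that gives weight at least $1-4\eta_k$ to the prediction of the main part. Payoff differences change by at most $8\eta_k=L_k^{-2}$.

By condition 3 and the choice of $a$, the losses along $x$ tend to zero. In the strict case, every action is the unique best response. By condition 2, the average of $\varphi$ over block $k$ is at least $\beta-o(1)$. The connecting dates and the last incomplete block are a vanishing fraction of all dates. Hence the lower limit of the averages is at least $\beta$. ∎

### Proof of Proposition 6

(a) Consider a closed fictitious play with common weight $\alpha$. If $\alpha=0$, the marginals of $\pi$ are best responses to each other, so they lie in $\mathcal A$.

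If $\alpha>0$, change time to $\tau=\log(1-\alpha+\alpha r)$. Then $dq/d\tau=\dot z(r)-q$ almost everywhere, so the marginals of $q$ solve (3). For $\alpha<1$, the solution starts and ends at the marginals of $\pi$, and it extends periodically. For $\alpha=1$, it is defined on $(-\infty,0]$ and extends forward.

In every case, the marginals of the beliefs lie in $\mathcal A$. Apply Proposition 5.1 to their distance from $\mathcal A$.

(b) Let $\sigma(\cdot)$ solve (3) for all real times, with $\sigma(0)\in O$. The function $r\mapsto r\sigma^i(1+\log r)$ tends to zero as $r\to0$. Its derivative $v^i(r)$ is, almost everywhere, a mixed best response to $\sigma^{-i}(1+\log r)$. Therefore

$$z(r)=\int_0^rv^1(r')\otimes v^2(r')\,dr',$$

with both weights equal to one, is a closed fictitious play. The marginals of its belief at $r=1/e$ are $\sigma(0)$.

Choose a statistic with values in $[0,1]$ that is positive when the marginals equal $\sigma(0)$ and vanishes when they lie outside $O$. Its average over this loop is positive, and Proposition 5.2 gives the claim.

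The last assertion follows from (a) and (b), since the set of equilibria is closed. ∎

### Proof of Proposition 7

Let

$$g(\sigma)=\max_au^1(a,\sigma^2)-\min_bu^1(\sigma^1,b).$$

This function is bounded and nonnegative, and it vanishes exactly at the equilibria. Along every solution of (3),

$$g(\sigma(\tau))\le e^{-(\tau-\tau')}g(\sigma(\tau'))\qquad\text{for }\tau'\le\tau$$

(Hofbauer and Sorin, 2006). Letting $\tau'\to-\infty$ shows that $g=0$ on $\mathcal A$. Proposition 6(a) gives the first claim.

Suppose that the equilibrium $\sigma$ is unique. In every closed fictitious play with equal weights, $\pi=q(1)$ then has marginals $\sigma$. So the statistic $\mathbf 1\{s^i=a\}-\sigma^i(a)$ has average zero. Apply Proposition 5.1 to this statistic and to its negative.

The frequencies of strings follow by induction on their length. At each step, take $\mathcal C$ to be the histories in which player $i$'s last actions are $a_1\cdots a_{k-1}$. ∎

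### Proof of Proposition 8

Let $H$ now denote entropy in natural units. For $y\in\mathbb R_+^S$, put

$$G(y)=\max_{\sigma\in\Delta(S^i)}\sum_sy_s\big[u^i(\sigma,s^{-i})+\kappa H(\sigma)\big].$$

This function is continuous and homogeneous of degree one. For $y\ne0$, the unique maximizer is $\sigma_\kappa(y/\|y\|)$. The partial derivatives of $G$ are therefore $\psi(y/\|y\|,s)$, where

$$\psi(p,s)=u^i(\sigma_\kappa(p),s^{-i})+\kappa H(\sigma_\kappa(p)).$$

On a loop with $\alpha^i>0$, the chain rule gives

$$\alpha^i\lambda(\psi)=G(\pi)-G((1-\alpha^i)\pi)=\alpha^iG(\pi).$$

If $\alpha^i=0$, then $\lambda(\psi)=G(\pi)$ directly. Since $G(\pi)\ge u^i(a,\pi)$, the statistic $u^i(a,s^{-i})-\psi(p^i,s)$ has nonpositive average on every loop.

Apply Proposition 4 with every prior equal to $P^i$, and use $H\le\log|S^i|$. ∎
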